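# Simultaneous implementation of linear contracts by nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when one causal system can meet finitely many assume/guarantee contracts at once. The contracts are linear and time-invariant, in continuous time, with assumptions on the input only. Each must hold robustly, with finite $L_2$-gain from the violation of its assumptions to the violation of its guarantees. Linear time-invariant implementations do not suffice for this purpose. We prove that, if assumptions and guarantees share no zero in the open right half-plane, an implementation exists exactly when a static version of the problem is solvable with a uniform gain throughout that half-plane. For rational data this condition is decidable. If they also share no zero on the imaginary axis or at infinity, a finite-dimensional switched linear system suffices. With one shared unstable zero, existence of an implementation is undecidable. A vehicle following problem illustrates the results.

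## I. Introduction

Requirements on a control system rarely come one at a time. A component must deliver one thing in nominal operation and another when a sensor fails, and it is not told which situation it is in. Contract theory [2] records each requirement as a pair of assumptions and guarantees. Besselink, Johansson and van der Schaft [1] brought this idea to continuous time by taking both members of the pair to be linear systems in driving variable form. They proposed such contracts as an alternative to dissipativity [3] and showed how to verify that a given linear system implements one.

However, a designer who is handed several contracts first needs to know whether *any* system meets them all. A search among linear systems does not settle this, because a system may have to detect which assumptions hold and act accordingly. Since assumptions never hold exactly, small violations must also be tolerated. We therefore admit every causal system, and require each guarantee to be violated at most in proportion to the violation of its own assumptions. For linear time-invariant contracts with assumptions on the input only, we obtain the following results.

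First, we characterize implementability whenever there is no *unstable resonance*, that is, no zero in the open right half-plane shared by assumptions and guarantees (Theorem 3). An implementation then exists if and only if the problem can be solved for each complex frequency and each input vector separately, with one gain for all. This test involves neither causality nor linearity of the solution, and it is decidable for rational data.

Second, if resonances on the imaginary axis and at infinity are absent too, it is enough that every subfamily, merged into one contract, has a linear implementation. A finite-dimensional switched linear system then implements the whole family (Theorem 5).

Third, we show that no algorithm covers the remaining case. Implementability is undecidable for families with no resonance other than $s=1$ (Theorem 6).

Fourth, a vehicle following example gives three contracts that have a nonlinear implementation but no linear time-invariant one.

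Earlier work on contracts of this kind considers linear implementations. Conjunction was characterized for guarantees on the output alone in [4], and in two further special cases in [5]. Series composition and design for a single contract are treated in [6] and [7]. For a single $H_\infty$ objective, nonlinear controllers offer no advantage [8]. The closest constructive precursor of our results is secure estimation [9], in particular the nonlinear fusion of a bank of observers by Nakahira and Mo [10]. That work is in discrete time, and every fault hypothesis asks for the same state estimate. Here each contract imposes its own differential equations on the output, so that a switch made for one contract can damage another. A static relative is the theory of ideal decoders [11].

The proofs borrow hysteresis switching [12], controller resets [13], basis exchange in valuated matroids [14], and the dyadic decomposition of Littlewood and Paley. The undecidability argument follows an idea of [15]: finite computations survive small perturbations, whereas infinite ones need not.

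Section II states the problem and Section III derives the frequency test. Section IV contains the main results, Section V the example, and Section VI the conclusions. Longer proofs are in the appendices.

*Notation.* Let $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $\Omega=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. The ring $\mathcal S$ consists of the real rational functions bounded on $\mathbb C_+$, that is, the proper stable ones. It is a principal ideal domain whose units are the elements without zeros in $\Omega$ [16]. Signals are locally square integrable on $[0,\infty)$. Truncation after time $T$ is denoted $P_T$, and $\|v\|_T$ is the $L_2$-norm of $P_Tv$. A map $F$ is causal if $P_TF(u)$ depends only on $P_Tu$. A matrix $M$ over $\mathcal S$ acts on signals from zero initial state, so $\|Mv\|_T\le\|M\|\,\|v\|_T$, where $\|M\|$ is the $H_\infty$-norm. Constants $C$ may change from line to line.

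## II. Contracts in residual form

In [1], assumptions and guarantees are systems of the form
$$\dot x=\mathsf Fx+\mathsf Ed,\qquad w=\mathsf Cx,\qquad 0=\mathsf Dx .$$
As in [5], [6], we split $w$ into an input $u\in\mathbb R^m$ and an output $y\in\mathbb R^p$, and let the assumptions constrain only $u$. Eliminating $x$ and $d$ gives differential equations for the smooth trajectories. Division by Hurwitz polynomials of high enough degree turns the equations of contract $j$ into *residuals*
$$a_j=A_ju,\qquad g_j=G_ju+H_jy, \tag{1}$$
with $A_j,G_j,H_j$ over $\mathcal S$. The filters determine how violations are measured, and are part of the specification.

We allow arbitrary matrices over $\mathcal S$ in (1). A *family* consists of contracts $j=1,\dots,k$ together with a contract $0$ that demands stability: $G_0=0$, and $A_0,H_0$ are constant and invertible (for instance, identities).

**Definition 1.** A causal map $F:u\mapsto y$ is a *robust implementation* of the family, with gain $\gamma$ and bias $\beta$, if
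$$\|g_j\|_T\le\gamma\|a_j\|_T+\beta \tag{2}$$
for all inputs $u$, all $T\ge0$ and all $j=0,\dots,k$.

The following standard facts will be used repeatedly.

**Lemma 1.** *Let $M,N$ be matrices over $\mathcal S$.*

1. *If $M(\lambda)X=N(\lambda)$ has solutions that are bounded uniformly in $\lambda\in\mathbb C_+$, then $MX=N$ has a solution over $\mathcal S$.*
2. *If $|N(\lambda)v|\le C|M(\lambda)v|$ for all $\lambda\in\mathbb C_+$ and all vectors $v$, then $N=XM$ with $X$ over $\mathcal S$. The same holds if $\|Nv\|_T\le C\|Mv\|_T+C$ for all signals $v$ and all $T$.*

*Proof.* By the Smith form, we may take $M$ diagonal in statement 1. Rows of $N$ opposite zero rows of $M$ vanish. Every other row, divided by its diagonal entry, is bounded on $\mathbb C_+$ and hence lies over $\mathcal S$.

The first hypothesis of statement 2 gives $N(\lambda)=X_\lambda M(\lambda)$ with $|X_\lambda|\le C$, so statement 1 applies to the transposes. Under the second hypothesis, scaling removes the additive constant and the inequality extends to complex signals. Taking $v(t)=e^{\lambda t}v_0$ and $T\to\infty$ yields the first hypothesis. ∎

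**Remark 1.** By Lemma 1, a system $y=Ku$ with $K$ over $\mathcal S$ satisfies (2) exactly when
$$G_j+H_jK=Q_jA_j \tag{3}$$
for some $Q_j$ over $\mathcal S$. For a stable linear system, implementation in the sense of [1] implies inclusion of behaviors, and therefore the polynomial version of (3) [5, Remark 2]. This gives (3) once the guarantee filter has high enough degree. Definition 1 also connects contracts to dissipativity: for $\beta=0$ it imposes all the supply rates $\gamma^2|a_j|^2-|g_j|^2$ on one system starting from rest.

**Remark 2.** Unmeasured inputs $d$ can be eliminated. Suppose that, for $j\ge1$, the residuals $a_j$ and $g_j$ contain additional terms $A_j'd$ and $G_j'd$. Taking $u=0$ in (2) and applying Lemma 1 shows that $G_j'=Y_jA_j'$ over $\mathcal S$ is necessary. Let the rows of $Z_j$ generate the left kernel of $A_j'$ over $\mathcal S$. Nonzero elements of $\mathcal S$ have dense range in $L_2[0,T]$, so the Smith form of $A_j'$ shows that $\inf_d\|a_j\|_T$ and $\|Z_jA_ju\|_T$ agree up to constant factors. The robust implementations are therefore those of the contracts $(Z_jA_j,\;G_j-Y_jA_j,\;H_j)$.

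## III. A frequency test

Freezing the frequency in (2) gives a finite-dimensional condition.

**Definition 2.** A family *passes the frequency test* if there is a $\gamma$ such that, for all $\lambda\in\mathbb C_+$ and $u\in\mathbb C^m$, some $y\in\mathbb C^p$ satisfies
$$|G_j(\lambda)u+H_j(\lambda)y|\le\gamma\,|A_j(\lambda)u|,\qquad j=0,\dots,k. \tag{4}$$

The test has a finite algebraic form. Stack the matrices of all contracts into $\mathbf A,\mathbf G,\mathbf H$, and let $M$ be $\mathbf A$ or $\mathbf H$. Contract $0$ gives $M$ full column rank. Write $M_r$ for row $r$, and $j(r)$ for the contract it belongs to. A *basis* is a set $B$ of row indices for which $M_B$ is square and invertible over $\mathbb R(s)$. The entries $c^B_{ri}$, $i\in B$, of $MM_B^{-1}$ are the *tableau entries* of $M$. The finitely many columns $\nu_i^B$ of the matrices $\mathbf A_B^{-1}$ are the *elementary directions*.

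For a real rational vector $\nu$, consider the linear equations
$$G_j\nu+H_j\kappa=Q_jA_j\nu,\qquad j=0,\dots,k, \tag{5}$$
with $\kappa$ rational and $Q_j$ over $\mathcal S$. They ask for a linear implementation along the single input direction $\nu$. Note that $\kappa=H_0^{-1}Q_0A_0\nu$.

**Theorem 2.** *For every family, the following hold.*

1. *If a robust implementation exists, the frequency test is passed.*
2. *If the test is passed, (5) is solvable for every $\nu$.*
3. *If (5) is solvable for every elementary direction, the test is passed.*

*Proof.* 1) Let $\lambda\in\mathbb C_+$ be nonreal and apply $u(t)=2\operatorname{Re}(e^{\lambda t}u_0)$. Put $\sigma=\operatorname{Re}\lambda+\varepsilon$. Take the $L_2$-norm of (2) in the variable $T$, for the probability measure $2\sigma e^{-2\sigma T}dT$. As $\varepsilon\downarrow0$, this gives
$$\|e^{-\sigma t}g_j\|_{L_2}\le\gamma\|e^{-\sigma t}a_j\|_{L_2}+\beta\le\frac{2\gamma|A_j(\lambda)u_0|}{\sqrt{2\varepsilon}}+O(1).$$
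By Cauchy–Schwarz, the Laplace transforms satisfy
$$2\varepsilon|\hat g_j(\lambda+2\varepsilon)|\le2\gamma|A_j(\lambda)u_0|+o(1).$$
The case $j=0$ shows that $2\varepsilon\hat y(\lambda+2\varepsilon)$ has a limit point $y_0$, while $2\varepsilon\hat u(\lambda+2\varepsilon)\to u_0$. Thus $(u_0,y_0)$ satisfies (4) with gain $2\gamma$. Real $\lambda$ follow by a further limit, since $|y_0|\le C|u_0|$.

2) After multiplication by a scalar function, $\nu$ lies over $\mathcal S$. Let $\sigma_j=\ell_jA_j\nu$, with $\ell_j$ a row over $\mathcal S$, generate the ideal of the entries of $A_j\nu$. Then $|A_j\nu|\le C|\sigma_j|$ on $\mathbb C_+$. By (4), the system $G_j\nu+H_j\kappa=\sigma_jq_j$, $j=0,\dots,k$, has uniformly bounded pointwise solutions $(\kappa,q_0,\dots,q_k)$. Lemma 1 gives a solution over $\mathcal S$, and we take $Q_j=q_j\ell_j$.

3) Fix $\lambda$ and $u$, and evaluate all matrices at $\lambda$. Put $\alpha_r=|\mathbf A_ru|+\varepsilon$ and choose $B$ maximizing $|\det\mathbf A_B|/\prod_{i\in B}\alpha_i$. Cramer's rule gives $|c^B_{ri}|\alpha_i\le\alpha_r$. We have $u=\sum_{i\in B}\nu_i^B\mathbf A_iu$, and we set $y=\sum_{i\in B}\kappa_i^B\mathbf A_iu$, where $\kappa_i^B$ solves (5) for $\nu_i^B$. The entries of $A_j\nu_i^B$ are the $c^B_{ri}$ with $j(r)=j$. Hence $|G_ju+H_jy|\le C(|A_ju|+\varepsilon)$, with $C$ independent of $\lambda$, $u$ and $\varepsilon$. A limit point of $y$ as $\varepsilon\downarrow0$ satisfies (4). ∎

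## IV. Existence of implementations

For $J\subset\{0,\dots,k\}$, let $A_J,G_J,H_J$ be the stacked matrices of the contracts in $J$. They form one contract, the *merger* of $J$ (compare [17]), which promises all guarantees in $J$ when all assumptions in $J$ hold. A *zero* of a matrix is a point at which its rank falls below its normal rank.

**Definition 3.** A point $\lambda\in\Omega$ is a *resonance* if it is a zero of some $A_J$ and also of some $H_{J'}$. It is *unstable* if $\lambda\in\mathbb C_+$.

Zeros on one side only are thus unrestricted. For example, estimation problems in which the $H_j$ are constant have no resonance.

**Theorem 3.** *A family without unstable resonance has a robust implementation if and only if it passes the frequency test. In that case it has one with zero bias.*

For rational coefficients, both the hypothesis and the test are first-order statements over the reals, and hence decidable [18].

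The proof assembles an implementation from pieces that work near one frequency. Call $\rho\in\mathcal S$ *achievable with gain $\gamma$* if, for every $\beta>0$, the family $(A_j,\rho G_j,H_j)$ has a robust implementation with gain $\gamma$ and bias $\beta$.

An *ultrametric absolute value* on $\mathbb R(s)$ is a nonnegative multiplicative function that vanishes only at $0$ and satisfies $|f+g|_*\le\max(|f|_*,|g|_*)$. Call $\chi\in\mathcal S$ *$\mu$-admissible* for $M\in\{\mathbf A,\mathbf H\}$ if, for some such absolute value,
$$\chi c\in\mathcal S,\qquad\|\chi c\|\le\mu|c|_*\qquad\text{for all tableau entries }c\text{ of }M. \tag{6}$$

**Lemma 4.** *Let the family pass the frequency test. If $\chi$ is $\mu$-admissible for $\mathbf A$ or for $\mathbf H$, then $\chi^2$ is achievable with gain $C\mu^2$, where $C$ depends only on the family.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* Necessity is in Theorem 2, so suppose the test is passed. If $F_1,F_2$ achieve $\rho_1,\rho_2$ and $\phi_1,\phi_2\in\mathcal S$, then $\phi_1F_1+\phi_2F_2$ achieves $\phi_1\rho_1+\phi_2\rho_2$. The achievable functions therefore form an ideal of $\mathcal S$. To show that it contains $1$, it suffices to find for each $\lambda\in\Omega$ a member that does not vanish at $\lambda$. By hypothesis, one of the following cases applies.

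*Case 1: $\lambda$ is not a resonance.* Suppose that $\lambda$ is not a zero of any $A_J$. The argument for the $H_J$ is the same, with $G_j$ and $H_j$ transformed together. Replacing $A_j$ by $T_jA_j$, with $T_j$ real and invertible, affects neither the test nor the ideal.

Consider a maximal minor of $\mathbf A$ that uses $n_j$ rows of $T_jA_j$, as a polynomial in the entries of the $T_j$. If it is nonzero, then $\sum_{j\in J}n_j\le\operatorname{rank}A_J=\operatorname{rank}A_J(\lambda)$ for all $J$. Rado's theorem [19] states that subspaces $V_i$ contain independent vectors $v_i\in V_i$ if $\dim\sum_{i\in I}V_i\ge|I|$ for all index sets $I$. Applied to $n_j$ copies of the row space of each $A_j(\lambda)$, it shows that the polynomial remains nonzero at $s=\lambda$.

For generic real $T_j$, every maximal minor is therefore either identically zero or nonzero at $\lambda$. Let $\chi$ be the product of the nonzero ones. By Cramer's rule, (6) holds for some $\mu$, with $|f|_*=1$ for all $f\ne0$. Hence $\chi^2$ is achievable, and $\chi(\lambda)\ne0$.

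*Case 2: $\lambda$ is imaginary or infinite.* Put $\tau=s$, $1/s$ or $s+\omega^2/s$, according as $\lambda=0$, $\infty$ or $i\omega\ne0$. Then $\tau$ maps $\mathbb C_+$ into itself and has a simple zero at $\lambda$. Define band-pass filters $h_n\in\mathcal S$ by
$$h(z)=\frac{z}{(1+z)^2},\qquad h_n=h(2^n\tau),\quad n\ge1 .$$
On $\mathbb C_+$ we have $|h(z)|\le\min(|z|,|z|^{-1})$, so $\sum_n|h_n|^2\le3$. Plancherel's theorem and causality give
$$\sum_n\|h_nv\|_T^2\le3\|v\|_T^2,\qquad\Big\|\sum_nh_nv_n\Big\|_T^2\le3\sum_n\|v_n\|_T^2. \tag{7}$$

Write each nonzero tableau entry of $\mathbf A$ as $c=\tau^{\operatorname{ord}c}\,\tilde c$, where $\operatorname{ord}$ is the order of vanishing at $\lambda$. No $\tilde c$ has a pole at $\lambda$, so there is a $\xi\in\mathcal S$ with $\xi(\lambda)\ne0$ and all $\xi\tilde c\in\mathcal S$. Choose an integer $R\ge\max|\operatorname{ord}c|$, and put $\mu=\max\|\xi\tilde c\|$ and $\chi_n=\xi h_n^R$. With $z=2^n\tau$,
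$$|\chi_nc|\le\mu\,2^{-n\operatorname{ord}c}\,|z|^{\operatorname{ord}c}|h(z)|^R\le\mu\,2^{-n\operatorname{ord}c}\qquad\text{on }\mathbb C_+.$$
Thus $\chi_n$ is $\mu$-admissible, with $|f|_*=2^{-n\operatorname{ord}f}$. Lemma 4 provides maps $F_n$ that achieve $\chi_n^2$ with bias $2^{-n}\beta$ and a gain $\gamma_1$ *independent of $n$*.

It remains to add up the bands. Let $D=2R+2$. Take a real polynomial $\Pi(x)$ divisible by $x^D$ such that $\Pi-1$ is divisible by $(1-x)^D$, and put $\phi(z)=\Pi(1/(1+z))$. The difference $\phi(z)-\phi(2z)$ vanishes to order at least $D$ at $0$ and at $\infty$, so it equals $h(z)^Dq(z)$ with $q\in\mathcal S$. With $q_n=q(2^n\tau)$,
$$\sum_{n=1}^Nq_nh_n^2\chi_n^2=\xi^2\big(\phi(2\tau)-\phi(2^{N+1}\tau)\big).$$
The right side converges boundedly, almost everywhere on the imaginary axis, to $\rho=\xi^2\phi(2\tau)\in\mathcal S$. It therefore converges strongly as an operator on each $L_2[0,T]$. Moreover, $\rho(\lambda)=\xi(\lambda)^2\ne0$. Set
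$$y=\sum_nq_nh_nF_n(h_nu),\qquad v_{jn}=\chi_n^2G_jh_nu+H_jF_n(h_nu).$$
Then $\|v_{jn}\|_T\le\gamma_1\|h_na_j\|_T+2^{-n}\beta$. By (7) and the case $j=0$, the series for $y$ converges in each $L_2[0,T]$ and defines a causal map. Using (7) again,
$$\|\rho G_ju+H_jy\|_T=\Big\|\sum_nq_nh_nv_{jn}\Big\|_T\le3\|q\|\big(\gamma_1\|a_j\|_T+\beta\big).$$
Hence $\rho$ is achievable, which completes Case 2.

We now have implementations $F^{(n)}$ with a common gain and bias $1/n$. For each $u$, contract $0$ bounds $F^{(n)}(u)$ in every $L_2[0,T]$. Their weak limits along one fixed free ultrafilter define a causal map, which satisfies (2) with $\beta=0$ by weak lower semicontinuity of the norm. ∎

The last step is not constructive, and Case 2 uses infinitely many filters. Without resonance on the boundary, both the condition and the implementation become simpler.

**Theorem 5.** *A family with no resonance in $\Omega$ has a robust implementation if and only if every merger has a linear one, that is, for each $J\subset\{1,\dots,k\}$ there are $K_J,Q_J$ over $\mathcal S$ with*
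$$G_J+H_JK_J=Q_JA_J. \tag{8}$$
*In that case, for every $\beta>0$ and with a gain independent of $\beta$, the implementation can be chosen as a finite-dimensional switched linear system with finitely many modes and linear resets. Its switches are triggered by the values $\|a_j\|_t$, and are finite in number on bounded intervals.*

*Proof.* See Appendix B. ∎

One might hope to cover unstable resonances by a finer test. No computable test does so.

**Theorem 6.** *It is undecidable whether a family with rational coefficients has a robust implementation. This remains true for families with scalar output and no resonance other than $s=1$.*

*Proof.* See Appendix C. ∎

## V. Illustrative example

A vehicle has three readings $u=(v_1,v_2,v_3)$ of its predecessor's velocity, and must produce a velocity reference $y$. The first two readings are smooth but may be wrong. The third is rough and serves as an arbiter. In addition to stability, consider the contracts
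$$\begin{aligned}a_1&=v_3-v_1,&g_1&=y-v_1,\\ a_2&=v_3-v_2,&g_2&=y-v_2,\\ a_3&=(bv_1,bv_2),&g_3&=by,\end{aligned}$$
with $b=s/(s+1)$. The first two require $y$ to follow any reading that the arbiter confirms. The third is a comfort requirement: the filtered acceleration of $y$ is bounded by that of $v_1$ and $v_2$, however $v_3$ behaves.

There is no implementation $y=Ku$. By (3), the first two contracts give $y=v_1+Q_1(v_3-v_1)=v_2+Q_2(v_3-v_2)$. This forces $y=v_3$, which violates the third.

The frequency test, however, is passed with $\gamma=2$: choose $y$ as whichever of $v_1,v_2$ is closer to $v_3$. The only resonance is $s=0$, so Theorem 3 provides a robust implementation.

Now take $b=(s-1)/(s+1)$. The test is still passed, but the resonance is unstable. For any signal $y$, let $x=(s+1)^{-1}y$ and $c(t)=2e^{-t}x(t)$. Then $\dot c=2e^{-t}by$, so that for $t\le t'$,
$$|c(t)|\le\sqrt2e^{-t}\|y\|_t,\qquad|c(t')-c(t)|\le\sqrt2e^{-t}\|by\|_{t'}. \tag{9}$$
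For $y=e^t$ one finds $c=1-e^{-2t}$.

Apply $v_1=0$ and $v_2=e^t$, with $v_3=v_1$ before time $T$ and $v_3=v_2$ afterwards. For a robust implementation, the first contract gives $c(T)=O(e^{-T})$. The second gives $y-e^t\in L_2$, so $c(t)\to1$. The third then gives $|1-c(T)|=O(e^{-T})$, a contradiction for large $T$. The system has to commit to the amplitude of an unstable mode before it learns which amplitude is needed.

## VI. Conclusions

For linear contracts with assumptions on the input and no unstable resonance, robust implementability by an arbitrary causal system is equivalent to a static test over the right half-plane. With one unstable resonance, the question is undecidable.

The results concern the existence of a finite gain, not its optimal value. They do not cover assumptions that involve the output. It also remains open whether finite-dimensional implementations always suffice when there is resonance on the imaginary axis or at infinity.

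## Appendix A. Proof of Lemma 4

Let $M$ be the matrix for which (6) holds. Since $1$ is a tableau entry, $\|\chi\|\le\mu$. Since $M$ contains a constant invertible block, every $\chi M_B^{-1}$ lies over $\mathcal S$. Constants $C$ in this appendix depend only on the family.

*The supervisor.* Give each row $r$ of $M$ a weight $\alpha_r$. It starts at $\beta>0$ and doubles whenever $\|a_{j(r)}\|_t$ reaches it. Simultaneous doublings are processed one at a time, in a fixed order. We maintain a basis $B$ with
$$|c^B_{ri}|_*\,\alpha_i\le\alpha_r\qquad\text{for all }r\text{ and all }i\in B. \tag{10}$$
Initially, a basis maximizing $|\det M_B|_*$ has this property. Doubling the weight of a row outside $B$ preserves it.

When $\alpha_l$ doubles with $l\in B$, choose a row $l'$ maximizing $|c^B_{l'l}|_*/\alpha_{l'}$ for the new weights, breaking ties by a fixed rule. If $l'=l$, then (10) still holds. Otherwise, *pivot* to the basis $B'$ in which $l'$ replaces $l$. Then
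$$c^{B'}_{rl'}=c^B_{rl}/c^B_{l'l},\qquad c^{B'}_{ri}=c^B_{ri}-c^{B'}_{rl'}c^B_{l'i}\quad(i\in B\setminus\{l\}).$$
The choice of $l'$ gives (10) for column $l'$, and the ultrametric inequality gives it for the other columns. Note that a row leaves the basis only when its own weight doubles.

Let $0=t_0<t_1\le t_2\le\cdots$ be the event times, of which finitely many lie in any bounded interval. Put $t_{n+1}=\infty$ if event $n$ is the last. Let $\alpha^n$ and $B_n$ be the weights and the basis after event $n$. Then
$$\|a_{j(r)}\|_{t_{n+1}}\le\alpha_r^n\le\beta+2\|a_{j(r)}\|_{t_n}. \tag{11}$$
Fix $T$, and let $t_N\le T<t_{N+1}$. Because $\beta$ is arbitrary, it suffices to construct a causal output, independent of $T$, with
$$\|\chi^2G_ju+H_jy\|_T\le C\mu^2\max_{j(r)=j}\alpha_r^N. \tag{12}$$
The difficulty is that arbitrarily many switches can occur while the weights of contract $j$ stay fixed.

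*The case $M=\mathbf A$.* We decompose the input causally into elementary directions. Put $x_{-1}=0$ and
$$x_n=(\chi\mathbf A_{B_n}^{-1})P_{t_{n+1}}\mathbf A_{B_n}u .$$
This signal equals $\chi u$ up to time $t_{n+1}$, so $x_n-x_{n-1}$ vanishes up to $t_n$. For $i\in B$, define the causal signals
$$z_i^B=\sum_{n:\,B_n=B}\mathbf A_i(x_n-x_{n-1}).$$
Telescoping gives $\chi^2u=\sum_{B,i}(\chi\nu_i^B)z_i^B$. With the solutions of (5) provided by Theorem 2, set $y=\sum_{B,i}(\chi\kappa_i^B)z_i^B$. Then
$$\chi^2G_ju+H_jy=\sum_{B,i}Q_j^{B,i}(\chi A_j\nu_i^B)z_i^B. \tag{13}$$

For $i\in B_n$ we have
$$\mathbf A_i(x_n-x_{n-1})=\chi(P_{t_{n+1}}-P_{t_n})\mathbf A_iu+e_{in}.$$
Here $e_{in}=0$ unless $i$ enters the basis at an event $n\ge1$, in which case
$$e_{in}=\chi P_{t_n}\mathbf A_iu-\sum_{l\in B_{n-1}}(\chi c_{il}^{B_{n-1}})P_{t_n}\mathbf A_lu .$$
By (6), (10) and (11), $\|e_{in}\|_T\le(m+1)\mu\alpha_i^n$.

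Let $n^*$ be the last $n\le N$ with $B_n=B$. If there is none, $z_i^B$ vanishes on $[0,T]$. The first terms in $z_i^B$ add up to $\chi$ applied to a restriction of $\mathbf A_iu$ to disjoint intervals before $t_{n^*+1}$. They contribute at most $\mu\alpha_i^{n^*}$. Between two entries into the basis, row $i$ must leave it, so its weight doubles. The bounds on the $e_{in}$ therefore sum geometrically, and $\|z_i^B\|_T\le C\mu\alpha_i^{n^*}$. Consequently,
$$\|(\chi c^B_{ri})z_i^B\|_T\le C\mu^2|c^B_{ri}|_*\,\alpha_i^{n^*}\le C\mu^2\alpha_r^N .$$
The entries of $A_j\nu_i^B$ are the $c_{ri}^B$ with $j(r)=j$, so (13) gives (12).

*The case $M=\mathbf H$.* Put $K_B=-\mathbf H_B^{-1}\mathbf G_B$ and $E^B=\mathbf G+\mathbf HK_B$. The rows of $E^B$ indexed by $B$ vanish. For arbitrary vectors $u$ and $y$,
$$E_r^Bu=(\mathbf G_ru+\mathbf H_ry)-\sum_{i\in B}c^B_{ri}(\mathbf G_iu+\mathbf H_iy).$$
Multiply by $\det\mathbf H_B$ to clear denominators, choose $y$ pointwise from (4), and apply Lemma 1. This gives
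$$E^B_r=XA_{j(r)}+\sum_{i\in B}c^B_{ri}X_iA_{j(i)},$$
with rows $X,X_i$ over $\mathcal S$ that depend only on the family, $B$ and $r$. By (6), (10) and (11),
$$\|(\chi E_r^{B_n})u\|_{t_{n+1}}\le C\mu\alpha_r^n. \tag{14}$$

At a pivot event $n$, let $l_n$ be the leaving row and $\theta_n$ the corresponding column of $\mathbf H_{B_{n-1}}^{-1}$. Then
$$K_{B_n}-K_{B_{n-1}}=\theta_nE_{l_n}^{B_n},$$
as is seen by multiplying both sides by $\mathbf H_{B_{n-1}}$. Put $\eta_n=(\chi E_{l_n}^{B_n})u$ and, summing over pivot events, define
$$y=(\chi^2K_{B_0})u+\sum_n(\chi\theta_n)(\eta_n-P_{t_n}\eta_n).$$
Term $n$ vanishes up to $t_n$, so $y$ is causal. On $[0,T]$, telescoping gives
$$y=(\chi^2K_{B_N})u-\sum_{n\le N}(\chi\theta_n)P_{t_n}\eta_n, \tag{15}$$
and hence
$$\chi^2\mathbf G_ru+\mathbf H_ry=(\chi^2E_r^{B_N})u-\sum_{n\le N}(\chi c^{B_{n-1}}_{rl_n})P_{t_n}\eta_n .$$
By (14), the first term has norm at most $C\mu^2\alpha_r^N$. Since $\alpha_{l_n}^n=2\alpha_{l_n}^{n-1}$, term $n$ of the sum has norm at most $C\mu^2|c^{B_{n-1}}_{rl_n}|_*\,\alpha_{l_n}^{n-1}$.

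Group these terms by the pair $(B_{n-1},l_n)$. Within a group the coefficient is fixed, and the weight at least doubles from one term to the next. The group is therefore bounded by twice its last bound, which is at most $C\mu^2\alpha_r^N$ by (10). The number of groups depends only on the family, so (12) follows. ∎

## Appendix B. Proof of Theorem 5

*Only if.* Write $A_JV=U\Sigma$, with $U,V$ invertible over $\mathcal S$ and $\Sigma$ in Smith form. For column $\nu_i$ of $V$, the vector $A_J\nu_i$ is a multiple of the diagonal entry $\sigma_i$, where $\sigma_i=0$ for zero columns of $\Sigma$. Theorem 2 gives $\kappa_i,q_i$ over $\mathcal S$ with $G_J\nu_i+H_J\kappa_i=\sigma_iq_i$. For $K_J=[\kappa_1\cdots\kappa_m]V^{-1}$, we obtain $(G_J+H_JK_J)V=Q\Sigma$ with $Q$ over $\mathcal S$. This is (8) with $Q_J=QU^{-1}$.

*If.* If $J$ is empty or contains $0$, then (8) holds with $K_J=0$. By Theorem 3 and compactness of $\Omega$, it suffices to prove (4) uniformly near each $\lambda_0\in\Omega$. Either all $A_J$ or all $H_J$ have constant rank near $\lambda_0$, and then their nonzero singular values are bounded below there.

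Given $\lambda$ and $u$, sort the numbers $|A_j(\lambda)u|$ as $\alpha_1\le\dots\le\alpha_{k+1}$. Let $J_n$ consist of the first $n$ contracts in this order, and evaluate all matrices at $\lambda$.

Suppose the $A_J$ have constant rank. Let $u_n$ be the orthogonal projection of $u$ onto $\ker A_{J_n}$, so that $u_0=u$ and $u_{k+1}=0$. Then $u_n-u_{n+1}$ lies in $\ker A_{J_n}$ and has norm at most $C\alpha_{n+1}$. Take $y=\sum_{n=0}^kK_{J_n}(u_n-u_{n+1})$. In the guarantee residual of the $i$th contract, the terms with $n\ge i$ vanish by (8), and the others are $O(\alpha_i)$.

Suppose instead that the $H_J$ have constant rank, and put $y_n=K_{J_n}u$. By (8), $|H_{J_n}(y_{n+1}-y_n)|\le C\alpha_{n+1}$. The orthogonal projection $\delta_n$ of $y_{n+1}-y_n$ onto $\ker H_{J_n}$ therefore differs from it by $O(\alpha_{n+1})$. Take $y=\sum_{n=0}^k\delta_n$. The terms with $n\ge i$ do not affect the $i$th contract. The others sum to $y_i+O(\alpha_i)$, and $y_i$ has residual $O(\alpha_i)$ by (8). Thus (4) holds in both cases.

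*Realization.* Only Case 1 in the proof of Theorem 3 is needed. The implementation is therefore a finite $\mathcal S$-linear combination of the maps of Appendix A. Apart from fixed filters whose inputs or outputs are switched by the current basis, these maps contain only the signals $e_{in}$ and the summands of (15).

From time $t_n$ on, each such signal is the free response of one of finitely many filters that was driven by $u$ until $t_n$. For each such filter and each type of pivot, keep one copy that is always driven and one that is never driven. At the pivot, add the state of the first copy to that of the second. The second copy then generates the sum of all these free responses, which gives the stated realization. ∎

## Appendix C. Proof of Theorem 6

We first translate graphs into families, and then counter machines into graphs. Throughout, $b=(s-1)/(s+1)$.

*From graphs to families.* Consider a finite simple undirected graph in which each node $q$ has a real data vector $z_q$. Two distinguished nodes, $\mathrm{in}$ and $\mathrm{out}$, have no data. Each edge carries affine equations, with rational coefficients, between the data of its ends.

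Introduce a scalar $x_0$, put $\xi_q=(x_0,z_q)$, and write these equations homogeneously as $L_{qq'}\xi_q=L_{q'q}\xi_{q'}$. For distinct nonadjacent nodes, let this equation be $x_0=0$. The input $u$ consists of $x_0$, all $z_q$, and one vector $w_{qq'}=w_{q'q}$ for each pair of nodes. Put
$$D_qu=(w_{qq'}-L_{qq'}\xi_q)_{q'\ne q}.$$
The output is scalar, and the contract of node $q$ is
$$a_q=(D_qu,\;b\xi_q),\qquad g_q=by .$$
In addition, $g_{\rm in}$ has the component $y-x_0$, and $g_{\rm out}$ has the component $y$. Every row of an assumption is a constant row multiplied by $1$ or by $b$, so $s=1$ is the only possible resonance.

A *walk* is a sequence of adjacent nodes $q_0=\mathrm{in},q_1,\dots,q_n=\mathrm{out}$, with arrival data $z_i^-$ and departure data $z_i^+$ at $q_i$, such that each pair $(z_i^+,z_{i+1}^-)$ satisfies its edge equations. Its *cost* is $\sum_i\delta_i$, where $\delta_i=|z_i^+-z_i^-|$.

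**Claim 1.** *If there is a robust implementation with gain $\gamma$, every walk satisfies $\gamma\sum_i\delta_i\ge1$.*

Choose $u^i\in\ker D_{q_i}\cap\ker D_{q_{i+1}}$ with $x_0=1$, $z_{q_i}=z_i^+$ and $z_{q_{i+1}}=z_{i+1}^-$. This is possible because the only $w$ prescribed by both nodes is $w_{q_iq_{i+1}}$, and the two prescriptions agree. Apply $u(t)=e^tu^i$ on $[iT,(i+1)T)$ for $0\le i<n$, and let $T\to\infty$.

The filter $b$ maps $e^t\mathbf 1_{t\ge\theta}$ to a signal of norm $e^\theta/\sqrt2$. Hence $\|a_{\rm in}\|_T=O(1)$ and $\|a_{q_i}\|_{iT}=O(e^{(i-1)T})$ for $1\le i\le n$. For $0<i<n$ we also have
$$\|a_{q_i}\|_{(i+1)T}\le\delta_ie^{iT}/\sqrt2+O(e^{(i-1)T}).$$
Now use (2) and (9). The additional guarantees give $c(T/2)\to1$ and $c(nT-T/2)\to0$. For $0<i<n$, the function $c$ changes by $O(e^{-T/2})$ on $[iT-T/2,iT]$, and by at most $\gamma\delta_i+o(1)$ on $[iT,iT+T/2]$. Summation proves the claim.

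**Claim 2.** *Let functions $\Phi_q(z_q)$ satisfy $\Phi_{\rm in}=1$ and $\Phi_{\rm out}=0$, and take equal values on data related by an edge. Suppose each is a constant or a finite sum of compactly supported Lipschitz functions of some of its variables. Then a robust implementation exists.*

Put $f_q(\xi_q)=x_0\Phi_q(z_q/x_0)$, and $f_q=0$ when $x_0=0$. This function is homogeneous and continuous. For $x_0\ne0$, its partial derivatives are $\nabla\Phi_q(\zeta)$ and $\Phi_q(\zeta)-\zeta\cdot\nabla\Phi_q(\zeta)$ at $\zeta=z_q/x_0$, and these are bounded. Hence $f_q$ is Lipschitz. Since $f_q(\xi_q)=f_{q'}(\xi_{q'})$ on $\ker D_q\cap\ker D_{q'}$,
$$|f_q(\xi_q)-f_{q'}(\xi_{q'})|\le C(|D_qu|+|D_{q'}u|).$$
At each time let $y=f_{q^*}(\xi_{q^*})$, where $q^*$ is the first node minimizing $|D_qu|$. Then $|y|\le C|u|$, and $|y-f_q(\xi_q)|\le C|D_qu|$ for every $q$. This settles contract $0$ and the two additional guarantees.

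To bound $by$, put $\eta=2(s+1)^{-1}\xi_q$, so that $\xi_q-\eta=b\xi_q$ and $\dot\eta-\eta=2b\xi_q$. The signal $v=f_q(\eta)$ then satisfies $\|y-v\|_T\le C\|a_q\|_T$. It is locally absolutely continuous, with $v(0)=0$. Homogeneity gives $e^{-t}v=f_q(e^{-t}\eta)$, and hence $|\dot v-v|\le C|b\xi_q|$ almost everywhere. Since $bv=(s+1)^{-1}(\dot v-v)$, it follows that $\|by\|_T\le C\|a_q\|_T$. This proves the claim.

*From machines to graphs.* It is undecidable whether a deterministic two-counter machine, started with zero counters, halts [20]. Its transitions are updates $n_i\leftarrow n_i\pm1$ and tests $n_i=0$ or $n_i\ge1$. A state has either at most one outgoing transition or two such tests on the same counter, one of each kind.

Add a third counter, initially zero. Using fresh states, follow every transition by the update $n_3\leftarrow n_3+1$ and the test $n_3\ge1$. Each state becomes a node with data $z\in\mathbb R^3$, intended as $z_i=2^{-n_i}$. The edges are as follows.

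- An update halves or doubles $z_i$ and preserves the other components.
- A test $n_i=0$ preserves $z$ and requires $z_i=1$.
- A test $n_i\ge1$ from $q$ to $q'$ becomes a triangle of three new nodes with data $(z,p)$, $p\in\mathbb R^2$. Two sides preserve $p$, and the third rotates it through the angle with cosine $3/5$ and sine $4/5$, an irrational multiple of $\pi$. One corner is joined to $q$ by $p_1=z_i$, and to $q'$ by $p=(\tfrac12,0)$. All five edges preserve $z$.
- The node $\mathrm{in}$ is joined to the initial state by $z=(1,1,1)$. Every state is joined to $\mathrm{out}$ by $z_3=0$.

*Suppose the machine does not halt.* Follow its run through the graph. At a test $n_i\ge1$ we have $0<z_i\le\frac12$, so the triangle can be entered with $|p|=\frac12$. Going around it brings $p$ arbitrarily close to $(\frac12,0)$, so the test can be passed at arbitrarily small cost. Along the run $z_3\to0$, so eventually $\mathrm{out}$ can be reached at arbitrarily small cost as well. By Claim 1, there is no robust implementation.

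*Suppose the machine halts.* Let the counters range over $\mathbb Z$, and let $\Gamma$ be the set of configurations $(q,n)$ whose run ends in the same final configuration as the given run. Every configuration has finitely many predecessors, and the final value of $n_3$ bounds the number of tests $n_3\ge1$ on such a run. Hence $\Gamma$ is finite. By determinism, the source of an enabled step lies in $\Gamma$ if and only if its target does.

Take a Lipschitz function $\psi$ supported in $[0.9,1.1]$ with $\psi(1)=1$. For machine states, put
$$\Phi_q(z)=\sum_{n:\,(q,n)\in\Gamma}\ \prod_{i=1}^3\psi(2^{n_i}z_i).$$
These functions agree across updates and zero tests. They vanish at $z_3=0$, and that of the initial state equals $1$ at $(1,1,1)$.

For a test $n_i\ge1$ from $q$ to $q'$, we have $\Phi_q(z)=\Phi_{q'}(z)$ whenever $|z_i|\le0.55$, because only terms with $n_i\ge1$ then contribute. On all three nodes of its triangle, put
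$$\Phi(z,p)=\Phi_q(z)+\big(\Phi_{q'}(z)-\Phi_q(z)\big)\psi(2|p|).$$
This function is invariant under rotations of $p$ and equals $\Phi_{q'}$ at $p=(\frac12,0)$. It equals $\Phi_q$ when $p_1=z_i$, since $\psi(2|p|)\ne0$ then implies $|z_i|\le0.55$. Claim 2 now gives a robust implementation.

The family is computable from the machine, and it has a robust implementation if and only if the machine halts. ∎
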